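# The Power of Dependent Sampling in Extreme Learning Machines for Moving Objects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steland conjectured that an extreme learning machine can gain considerably if its hidden neurons are sampled dependently. We prove a quantitative form of this conjecture for an object that moves in $k\ge2$ dimensions and is observed through an unknown smooth map into $\mathbb R^q$. For the activation $u_+^{r-1}$, a suitable coupling of $p$ standard Gaussian neurons approximates smooth targets with the optimal error $p^{-r}$, uniformly in $q$. Every scheme with independent neurons, whatever their laws and however large the output weights, loses at least the factor $\min(p,q)^{(1-1/k)(r-1/2)}p^{-o(1)}$. This is sharp for $q\ge p$. If instead the input law is known, dependence saves at most a factor of order $\log^2p$ in width, for any family of features, and this order cannot be lowered. A prediction bound for least squares under non-stationary dependent errors is also given.

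*Keywords:* Coupling, dependent sampling, extreme learning machine, least squares, lower bounds, Radon transform, random features

## 1 Introduction

The position of a vehicle or a drone has two or three coordinates, while its sensors may deliver thousands. Its inputs therefore lie on a low-dimensional surface in a high-dimensional space. This surface depends on the environment and is unknown when the learning device is built.

An extreme learning machine (ELM), or random feature model, [8, 13], draws its hidden layer in advance and fits only the output layer. Steland [17] studied ELMs for moving objects under non-stationary dependent errors. In Remark 2.2 of that paper he conjectured that dependent sampling of the hidden weights can lead to considerably better performance, and he suggested groups of neurons concentrated near different subspaces. The conjecture is informal. To isolate the effect of dependence, we compare the best dependent scheme with the best independent scheme, allowing arbitrary marginal laws in both.

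The answer depends on what is known about the inputs. Consider $p$ ReLU neurons, motion in three dimensions and $q$ sensors. If the sensor map is unknown, Gaussian neurons grouped in random subspaces attain the error $p^{-2}$. Every independent scheme has error at least $p^{-2-o(1)}\min(p,q)$, so that for $q\ge p$ it needs essentially the square of the width. This power tends to four as the dimension of the motion grows, and it is unbounded over the powers of the ReLU. If the input law is known, i.i.d. sampling can imitate every dependent scheme at the price of a factor $\log^2p$.

Couplings of random features have mainly been studied as a means of reducing the variance of kernel estimates, see [3, 14, 21]. Reid et al. [14] report that this need not improve prediction. The copulas of [1] are fitted to the dependence between input coordinates. The lower bounds of [7, 20] rest on the large number of nearly orthogonal targets in high dimension, an obstacle that affects dependent and independent schemes alike. We are not aware of an earlier result separating a coupling from all independent schemes by a power of the width.

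Section 2 defines the sampling schemes and Section 3 states the model. Section 4 contains the results, and Section 5 their proofs.

## 2 Problem Setup and Sampling Schemes

### 2.1 Extreme learning machines

At times $t=1,\dots,T$ the object is at a position $s_t$ in the closed unit ball $B\subset\mathbb R^k$, $k\ge2$. It records
$$z_t=S(s_t)\in\mathbb R^q,\qquad Y_t=f(s_t)+e_t,\tag{2.1}$$
where $q\ge k$. The sensor map $S$, the target $f$ and the positions are unknown. An ELM of width $p$ with activation $g$ computes
$$F_\beta(z)=\sum_{j=1}^p\beta_j\,g(w_j^\top z+b_j),$$
and only $\beta\in\mathbb R^p$ is fitted. The quality of the hidden layer is measured by
$$\Delta_2(S,f)=\inf_\beta\|f-F_\beta\circ S\|_{L^2(B)},\qquad \Delta_\infty(S,f)=\inf_\beta\sup_B|f-F_\beta\circ S|.$$
No bound is imposed on $\beta$. A lower bound for $\Delta_2$ thus applies to the $L^2$ error of least squares, ridge regression, the LASSO and any other method of fitting, at any sample size.

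### 2.2 Dependent and independent sampling

**Definition 2.1.** A *scheme* is a joint law of $(w_1,b_1),\dots,(w_p,b_p)$, chosen without knowledge of $S$ and $f$. It is *independent* if these $p$ vectors are independent.

**Remark 2.1.** In an independent scheme each neuron may have its own law, depending on $p$ and $q$, and the coordinates within one neuron may be dependent. Sparse, heavy-tailed, Dirichlet and non-random weights are all included.

## 3 Model and assumptions

### 3.1 Activation, targets and sensors

Except in Section 4.3, the activation is $g(u)=u^{r-1}\mathbf 1(u>0)$ for an integer $r\ge1$. Thus $r=1$ gives threshold units and $r=2$ gives the ReLU.

Fix an integer $m\ge(r+1)(2k+3)$ and a number $L\ge3$. The $C^m$ norm is the largest supremum of the Euclidean norms of the partial derivatives up to order $m$. The targets form the unit ball $\mathcal F$ of $C^m(2B)$. The class $\mathcal S$ of sensor maps consists of all $S:2B\to\mathbb R^q$ with
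$$\|S\|_{C^{m+k}}\le L,\qquad |S(s)-S(s')|\ge|s-s'|/L.$$
The lower bounds use only the subclass of *rigid* maps,
$$\mathcal S_0=\{s\mapsto a+Us:\ |a|\le1,\ U^\top U=I_k\},$$
for which nothing but the location and orientation of the surface is unknown. Constants $c,C>0$ may depend on $k,r,m,L$, but never on $p,q,T$.

### 3.2 Assumptions on the errors

The trajectory is arbitrary, and the hidden layer is drawn independently of the data. For $e=(e_1,\dots,e_T)^\top$ we assume
$$\mathbb E(ee^\top\mid s_1,\dots,s_T)\preceq\sigma^2I_T.\tag{3.1}$$
This holds for conditionally centered errors with uniformly absolutely summable conditional covariances. Stationarity is not needed.

## 4 Asymptotic results

### 4.1 Unknown sensor map

The first theorem determines what dependent sampling achieves. As in Steland's suggestion, the scheme uses groups of neurons whose weights lie in different low-dimensional subspaces.

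**Theorem 4.1** (Dependent Sampling).

(i) *For all $p$ and $q$ there is an exchangeable scheme in which every $(w_j,b_j)$ has the law $\mathcal N(0,I_{q+1})$ and*
$$\sup_{S\in\mathcal S,\,f\in\mathcal F}\mathbb E\,\Delta_\infty(S,f)^2\le Cp^{-2r}.$$

(ii) *There is $f\in\mathcal F$ such that $\Delta_2(S,f)\ge cp^{-r}$ for all $S\in\mathcal S_0$ and all hidden weights.*

The construction combines two known ideas: random projection of manifolds, see [5], and spline approximation of Fourier modes, see [15] for the rate $p^{-r}$ in trained networks. Our main result is that no choice of marginal laws can replace the coupling. Put
$$\alpha=\Big(1-\frac1k\Big)\Big(r-\frac12\Big).$$

**Theorem 4.2** (The Price of Independence). *For every $\varepsilon>0$ there is $p_0$ such that the following holds for all $p\ge p_0$ and all $q\ge k$. For every independent scheme there are $S\in\mathcal S_0$ and a polynomial $f\in\mathcal F$ with*
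$$\mathbb P\Big(\Delta_2(S,f)\ge p^{-r-\varepsilon}\min(p,q)^{\alpha}\Big)\ge1-\varepsilon .$$

The loss is indeed governed by a power of $q$, and the exponent $\alpha$ is exact when $q\ge p$.

**Theorem 4.3** (Rates Attained by Independent Sampling). *Uniformly in $S\in\mathcal S_0$ and $f\in\mathcal F$:*

(i) *i.i.d. standard Gaussian neurons give $\mathbb E\,\Delta_2(S,f)^2\le C(p/\log p)^{-2(r-\alpha)}$ for $p\ge2$;*

(ii) *there are non-random neurons with $\Delta_\infty(S,f)\le C(q\log q/p)^r$.*

Let $\mathcal E^{\rm dep}(p,q)$ be the infimum over all schemes of $\sup_{S\in\mathcal S_0,f\in\mathcal F}(\mathbb E\Delta_2^2)^{1/2}$. Let $\mathcal E^{\rm ind}(p,q)$ be the same infimum over independent schemes. The three theorems give the following.

**Corollary 4.1.** *We have $\mathcal E^{\rm dep}(p,q)\asymp p^{-r}$ uniformly in $q$, whereas*
$$\mathcal E^{\rm ind}(p,q)=p^{-\frac12-\frac{2r-1}{2k}+o(1)}\qquad\text{uniformly in }q\ge p.$$
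*Moreover, as $p\to\infty$, the ratio $\mathcal E^{\rm ind}/\mathcal E^{\rm dep}$ is $p^{o(1)}$ if and only if $q=p^{o(1)}$.*

Hence, in high dimension, $p$ dependent neurons do the work of about $p^{2rk/(k+2r-1)}$ independent ones.

The exponent $r-\alpha$ is known from the upper bound of Liu, Mao and Xu [9], which we use for Theorem 4.3 (i). Lower bounds in terms of the separation of the hidden parameters were proved by Mao and Xu [11] on the sphere and by Liu, Mao and Xu [10] on bounded domains. Separation is not available here, because an independent scheme may contain arbitrarily tight clusters of neurons. Proposition 5.1 below requires only a bound on the number of neurons in balls of one radius.

**Remark 4.1.** We do not determine the exact exponent of $\mathcal E^{\rm ind}$ for $q=p^a$ with $0<a<1$. Nor is Theorem 4.2 claimed for sigmoidal activations, see [6] for their approximation rates.

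### 4.2 Least squares

Let $\widehat\beta$ be any least squares solution for the data (2.1), and let
$$\widehat{MSPE}_T=\frac1T\sum_{t=1}^T\big(F_{\widehat\beta}(z_t)-f(s_t)\big)^2 .$$

**Corollary 4.2.** *Under (3.1), the scheme of Theorem 4.1 satisfies*
$$\mathbb E\,\widehat{MSPE}_T\le Cp^{-2r}+\sigma^2p/T$$
*for all $S\in\mathcal S$, all $f\in\mathcal F$ and all trajectories. The width $p\asymp T^{1/(2r+1)}$ gives the rate $T^{-2r/(2r+1)}$, uniformly in $q$.*

To see this, let $P$ be the orthogonal projection onto the column space of the hidden layer matrix, and let $\mathbf f=(f(s_t))_t$. Then $T\,\widehat{MSPE}_T=|(I-P)\mathbf f|^2+|Pe|^2$. The first term is at most $T\Delta_\infty^2$, and the second has mean at most $\sigma^2p$. In contrast to [17], the target need not lie in the span of the features, and no condition on the spectrum of the Gram matrix is needed.

### 4.3 Known input law

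Suppose now that the input law $\rho$ is known when the scheme is chosen. Neurons are then known elements of $L^2(\rho)$. More generally, let $(\phi_\theta)_{\theta\in\Theta}$ be any measurable family in a separable Hilbert space $\mathcal H$.

**Theorem 4.4** (Dependence Under a Known Input Law).

(i) *Let $\theta_1,\dots,\theta_p$, $p\ge2$, have any joint law, and let $V$ be the span of their features. There is a law $\mu$ on $\Theta$ such that the span $V'$ of $\lceil Cp\log^2p\rceil$ i.i.d. features from $\mu$ satisfies, with probability at least $1-1/p$,*
$$\operatorname{dist}(f,V')^2\le5\,\mathbb E\operatorname{dist}(f,V)^2\qquad\text{for all }f\in\mathcal H.$$
*Here $C$ is an absolute constant.*

(ii) *For each $\varepsilon>0$ there is $c_\varepsilon>0$ with the following property. For infinitely many $p$ there are a finite family of features, a finite set of unit targets, and a scheme of width $p$ with $\mathbb E\operatorname{dist}(f,V)^2\le\varepsilon$ for every target. Yet for every law $\mu$, some target has squared distance at least $1/2$ from the span of $\lfloor c_\varepsilon p\log^2p\rfloor$ i.i.d. features, with probability $1-o(1)$.*

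For the unit ball of a reproducing kernel Hilbert space, near-optimality of a suitable i.i.d. law is due to Bach [4]. Part (i) compares with an arbitrary coupling, target by target.

## 5 Proofs

### 5.1 Proof of Theorem 4.1

*Step 1: random projection.* Put $k'=2k+1$, and let $G$ be a $q\times k'$ standard Gaussian matrix. Call $G$ *good for $S$* if $Y=G^\top S$ satisfies
$$\|Y\|_{C^m(2B)}\le R,\qquad |Y(s)-Y(s')|\ge|s-s'|/R.\tag{5.1}$$
We show that this has probability at least $1/2$ for a suitable constant $R\ge1$.

Since $\mathbb E\|Y\|_{H^{m+k}}^2=k'\|S\|^2_{H^{m+k}}\le C$, Sobolev embedding gives $\|Y\|_{C^m}\le R_0$ with probability at least $3/4$. Consider the secants
$$v(s,u,t)=\int_0^1\partial_uS(s+\tau tu)\,d\tau,\qquad |u|=1,\quad t\ge0,\quad s,\,s+tu\in2B.$$
They satisfy $|v|\ge1/L$, and their parameter set has a $\delta$-net of size $C\delta^{-2k}$. If $\|Y\|_{C^m}\le R_0$, then $G^\top v$ is $C$-Lipschitz in the parameters. In that case $\inf|G^\top v|\le\delta$ forces $|G^\top v|\le C\delta$ at a net point. This has probability at most $C\delta^{-2k}\delta^{2k+1}$, which is below $1/4$ for small $\delta$. The claim follows.

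If $G$ is good, there is $\tilde f\in C^m(\mathbb R^{k'})$, supported in $\{|y|\le2R\}$, with $\|\tilde f\|_{C^m}\le C$ and $\tilde f\circ Y=f$ on $B$. Indeed, for $s_0\in B$ let $\pi$ be the orthogonal projection onto the range of $DY(s_0)$. By (5.1) and the inverse function theorem, $f\circ(\pi Y)^{-1}\circ\pi$ is defined and has bounded $C^m$ norm on a ball of fixed radius around $Y(s_0)$. By the second part of (5.1), it agrees with $f\circ Y^{-1}$ on all of $Y(B)$ in that ball, if the radius is small. A partition of unity gives $\tilde f$.

Expanding $\tilde f$ on $[-\pi R,\pi R]^{k'}$, we obtain
$$f(s)=\sum_{n\in\mathbb Z^{k'}}c_ne^{in^\top Y(s)/R},\qquad |c_n|\le C(1+|n|)^{-m},\qquad s\in B.\tag{5.2}$$

*Step 2: one group.* A group with matrix $G$ and budget $P>0$ is defined as follows. For each $n\ne0$ with $p_n=\lfloor P|n|^{-k'-1}\rfloor\ge8r$, take $p_n$ neurons with the common weight $Gn/|n|$. Their biases form a grid of spacing $4R/p_n$ in $[-2R,2R)$, with any shift. The group has at most $CP$ neurons.

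At least $r$ biases of each grid exceed $R$. Hence on $[-R,R]$ the functions $g(\cdot+b)$ span all polynomials of degree less than $r$, and therefore all splines of order $r$ with the corresponding knots. These approximate the real and imaginary parts of $e^{i|n|t/R}$ uniformly within
$$C(|n|/p_n)^r\le C(|n|^{k'+2}/P)^r.$$
For omitted $n$, the zero function attains the last bound. Since $m>k'+r(k'+2)$, we can sum over (5.2). Thus a good group has
$$\Delta_\infty(S,f)\le CP^{-r}.\tag{5.3}$$
This also holds for an empty group, since then $P<8r$.

*Step 3: the scheme.* Use groups $i=1,2,\dots$ with independent matrices and budgets $c_1p/i^2$. Their total number of neurons is a non-random number $N\le Cc_1p$. The index $\iota$ of the first good group has a geometric tail, so (5.3) gives
$$\mathbb E\Delta_\infty^2\le Cp^{-2r}\,\mathbb E\iota^{4r}\le Cp^{-2r}.$$

Shift all grids cyclically by an independent uniform variable. Each of the $N$ neurons then has a standard Gaussian weight and an independent bias that is uniform on $[-2R,2R)$. Add $p-N$ neurons with standard Gaussian weights and independent biases of density
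$$\frac1{p-N}\Big(\frac{p}{\sqrt{2\pi}}e^{-b^2/2}-\frac N{4R}\mathbf 1_{[-2R,2R)}(b)\Big),$$
which is non-negative if $c_1$ is small. After a uniform random permutation, the neurons are exchangeable with marginal law $\mathcal N(0,I_{q+1})$. This proves (i).

For (ii) take $f=cs_k^r$. On a chord of $B$ parallel to the $k$th axis, $F_\beta\circ S$ is a piecewise polynomial of degree less than $r$, with at most $p+1$ pieces. A piece of length $h$ contributes at least $ch^{2r+1}$ to the squared error. By convexity, each chord of length at least one contributes at least $cp^{-2r}$. Integration over these chords proves (ii). ∎

### 5.2 A lower bound for arbitrary clusters of neurons

For $\zeta=(\xi,t)\in\mathbb R^k\times\mathbb R$, write $l_\zeta(x)=\xi^\top x+t$ and $H_\zeta=\{l_\zeta=0\}$. Let $\mathbb S$ be the unit sphere of $\mathbb R^{k+1}$. In Sections 5.2 and 5.3, the constants $c,C$ may also depend on $\varepsilon$.

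**Proposition 5.1.** *Let $0<\varepsilon\le1/2$. There is a polynomial $f_0$, depending only on $k,r,\varepsilon$, such that the following holds for large $p$. Let $\theta_1,\dots,\theta_p\in\mathbb S$, $1/p\le\lambda\le1/2$ and $1\le D\le p$. Suppose that every ball of radius $\lambda$ contains $\theta_j$ for at most $D$ of the indices $j$ with $|\theta_{jk}|\ge p^{-\varepsilon}$. Then*
$$\inf_\beta\Big\|f_0-\sum_j\beta_j\,g\circ l_{\theta_j}\Big\|_{L^2(B)}\ge p^{-1/2-A\varepsilon}\Big(\frac\lambda D\Big)^{r-1/2},$$
*where $A$ depends only on $k$ and $r$.*

We construct a test function that is exactly orthogonal to all neurons. This is done in the parameter space, by a product with one factor vanishing at each neuron, in the manner of a Blaschke product. The passage back to $B$ is a real form of the Fantappiè transform, see [2].

Write $h(\zeta)=\int e^{i\zeta^\top y}\check h(y)\,dy$ in the sense of distributions, and call the support of $\check h$ the *spectrum* of $h$. Let
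$$\Gamma=\{(\rho x,\rho):\rho\ge0,\ x\in B\}.$$
For $h_1\in L^1+L^\infty$ and $h_2\in L^\infty$, the spectrum of $h_1h_2$ lies in the closure of the sum of the two spectra. Since $\Gamma$ is a closed convex cone, such products preserve the property of having spectrum in $\Gamma$.

Homogeneity refers to positive scalars. Put $m_0=r+(k-1)/2$ and $n_0=\lceil m_0\rceil$.

**Lemma 5.1.** *Let $h$ be homogeneous of degree $-1$, of class $C^{n_0}$ on $\mathbb S$, with spectrum in $\Gamma$. Then $\Psi(x)=\check h(x,1)$ is supported in $B$, vanishes identically only if $h$ does, and satisfies:*

(a) $\|\Psi\|_{H^r(\mathbb R^k)}\le C\|h\|_{H^{m_0}(\mathbb S)}$;

(b) *$|\int Q\Psi|\le C_Q\|h\|_{L^1(\mathbb S)}$ for every polynomial $Q$;*

(c) *if $h(\theta)=h(-\theta)=0$, then $\int(g\circ l_\theta)\,\partial_k^r\Psi=0$.*

*Proof.* We use Bochner's formula [16, Ch. IV, Th. 4.1]. For a spherical harmonic $Y_n$ of degree $n$, the transform of $|\zeta|^{-1}Y_n(\zeta/|\zeta|)$ is
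$$c_k\,i^{-n}\,\frac{\Gamma((n+k)/2)}{\Gamma((n+1)/2)}\,|y|^{-k}Y_n(y/|y|),$$
where $\Gamma(\cdot)$ is Euler's function. The multiplier has order $(1+n)^{(k-1)/2}$. Hence $\check h$ is a homogeneous function of degree $-k$ with $\|\check h\|_{H^r(\mathbb S)}\le C\|h\|_{H^{m_0}(\mathbb S)}$. This gives the first two claims and (a).

The integral in (b) pairs $\check h$ with a smooth function on $\mathbb S$. Moving the multiplier onto that function proves (b).

Finally, $\check h(\rho x,\rho)=\rho^{-k}\Psi(x)$, so $h(\zeta)=\int_0^\infty\!\int e^{i\rho l_\zeta(x)}\Psi(x)\,dx\,d\rho$. For $\xi\ne0$ it follows that
$$h(\zeta)+h(-\zeta)=\frac{2\pi}{|\xi|}\int_{H_\zeta}\Psi.$$
This holds pointwise, since both sides are continuous by the trace theorem. As $\partial_k^r(g\circ l_\theta)$ is a multiple of surface measure on $H_\theta$, (c) follows. It is trivial if $l_\theta$ is constant. ∎

The next lemma supplies the factors. Put $\gamma=1-\varepsilon$ and $M=2n_0+1$, so that $\gamma<k<M$. For $0<\delta\le\lambda\le1/2$ let
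$$\omega(d)=(1+d/\delta)^{-\gamma}(1+d/\lambda)^{-M},\qquad \tau(d)=(\delta/\lambda)^\gamma(1+d/\lambda)^{-M}.$$

**Lemma 5.2.** *Let $\theta\in\mathbb S$, and let $H_\theta$ have distance at most $1-\kappa$ from the origin, where $0<\kappa\le1$. There is a function $\chi$, homogeneous of degree $0$, of class $C^{n_0}$ on $\mathbb S$, with spectrum in $\Gamma$ and $\chi(\pm\theta)=1$, such that on $\mathbb S$*
$$|\nabla^n\chi|\le C\,\omega(d)\,\big(\kappa(\delta+d)\big)^{-n},\qquad 0\le n\le n_0,\tag{5.4}$$
$$|1-\chi|\le\exp\big(-c\,\omega(d)+C\tau(d)\big).\tag{5.5}$$
*Here $d=d(\zeta)$ is a function with $d(\zeta)\ge c\kappa\operatorname{dist}(\zeta,\mathbb R\theta)$. The constants do not depend on $\theta,\kappa,\delta,\lambda$.*

*Proof.* First let $\theta$ be the $k$th unit vector and $\kappa=1$. Write $\xi=(\xi',\xi_k)$ and $d=|(\xi',t)|$.

*Construction.* For $\operatorname{Re}u\ge0$ put
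$$\varphi(u)=(1+u/\delta)^{-\gamma}(1+u/\lambda)^{-M}.$$
Then
$$|\varphi^{(n)}(u)|\le C\omega(|u|)(\delta+|u|)^{-n}.\tag{5.6}$$
For $z_\pm$ in the upper half-plane, with principal roots, put
$$\psi(z_+,z_-)=\varphi(u),\qquad u=\frac12\Big(\frac{\sqrt{z_+}}{\sqrt{z_-}}+\frac{\sqrt{z_-}}{\sqrt{z_+}}\Big).$$
Here $\operatorname{Re}u>0$. So $\psi$ is bounded and holomorphic, and its boundary function has spectrum in $[0,\infty)^2$. That function is continuous on $\mathbb R^2\setminus\{0\}$, with value $0$ on the axes.

Fix a smooth probability density $\Phi$ supported in $\{x'\in\mathbb R^{k-1}:|x'|\le1/2\}$, and define
$$\chi(\zeta)=\int\psi\big(v+\xi_k/2,\ v-\xi_k/2\big)\,\Phi(x')\,dx',\qquad v=t+\xi'^\top x'.$$
The two arguments are $l_\zeta(x',\pm1/2)$, so $\chi$ has spectrum in $\Gamma$. It is homogeneous of degree $0$. We have $u^2=v^2/(v^2-\xi_k^2/4)$. Thus $\chi(\pm\theta)=1$, and $|u|\ge c|v|$ for bounded arguments.

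*Proof of (5.4) if $d\le\delta$ or $|\xi'|\le d/2$.* On the support of $\Phi$ we have $\delta+|v|\asymp\delta+d$, $\omega(|v|)\asymp\omega(d)$ and $|v|+|\xi_k|\ge c$. We differentiate under the integral.

Where $|v|\le|\xi_k|/4$, the function $u=-iv(\xi_k^2/4-v^2)^{-1/2}$ has bounded derivatives and $|u|\asymp|v|$. Hence (5.6) gives the bound.

Elsewhere $|v|\asymp d\asymp1$, $|u|\ge c$, and $u^{-2}$ has bounded derivatives. The $n$th derivatives of the integrand are then at most
$$C\omega(|u|)|u|^{2n}\le C\omega(1)|u|^{2n-M}.$$
This gives the bound. It also shows that these derivatives extend continuously by zero to the points where $u=\infty$.

*Proof of (5.4) if $d\ge\delta$ and $|\xi'|\ge d/2$.* For $0<y\le d$, let $I(y)$ be an $n$th partial derivative of $\chi$, evaluated with $t+iy$ in place of $t$. It is a sum of integrals of $n$th derivatives of $\psi$ against $\Phi$ times a polynomial in $x'$. By Cauchy's estimate on polydiscs of radius $y/2$, these derivatives of $\psi$ are at most $Cy^{-n}\omega(y)$.

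On them, $\partial_y$ acts as $i|\xi'|^{-2}\xi'^\top\nabla_{x'}$. Integration by parts therefore gives
$$|I^{(\ell)}(y)|\le C_\ell\,d^{-\ell}y^{-n}\omega(y)\le C_\ell\,d^{-\ell}y^{-n}(d/y)^{M+1}\omega(d),\qquad \ell\ge0.$$
Apply Taylor's formula at $y=d$, with integral remainder of order $\ell=n+M+2$. It shows that $I(y)$ converges as $y\downarrow0$, locally uniformly in $\zeta$, and that $|I(0)|\le Cd^{-n}\omega(d)$.

*Proof of (5.5).* Let $d\le c_0\lambda$ with $c_0$ small. Then $u$ is purely imaginary and $|u|\le Cd$. Put $z=\varphi(u)$ and $a=\arctan(|u|/\delta)$. Concavity of $\log\cos$ gives $|z|\le\cos^\gamma a\le\cos(\gamma a)$. Also $|\arg z|\le\gamma a+Cc_0$. Hence
$$2\cos(\arg z)-|z|\ge\cos(\gamma\pi/2)-2Cc_0\ge c.$$
It follows that $|1-z|^2\le1-c|z|\le1-c\,\omega(d)$. Averaging over $x'$ gives (5.5). If $d\ge c_0\lambda$, then $\omega(d)\le C\tau(d)$, and (5.5) follows from (5.4) with $n=0$.

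*General $\theta$.* Let $x_0$ be the point of $H_\theta$ closest to the origin. Choose an orthogonal matrix $O$ so that $x\mapsto x_0+\kappa Ox$ maps $\{x_k=0\}$ onto $H_\theta$. This map sends $B$ into $B$. Its action on parameters is
$$J\zeta=(\kappa O^\top\xi,\ t+\xi^\top x_0),\qquad \|J\|\le2,\quad\|J^{-1}\|\le C/\kappa,\quad J^\top\Gamma\subset\Gamma.$$
The functions $\chi(J\zeta)$ and $d(J\zeta/|J\zeta|)$ have the stated properties. ∎

*Proof of Proposition 5.1.* Put $\eta=p^{-\varepsilon}$ and $W(\zeta)=\xi_k(|\xi|^2-t^2)$.

*Step 1: the target.* Let $N$ be a large integer, depending only on $k,r,\varepsilon$ and fixed in Step 4. Take $0\ne\Phi_0\in C_c^\infty(\operatorname{int}B)$, and define
$$\check h_1(y,\rho)=\rho^{3N-k}\Phi_0(y/\rho)\mathbf 1(\rho>0).$$
This function is homogeneous, smooth off the origin and not a polynomial. So $h_1$ is smooth off the origin and does not vanish identically there.

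The function $h_0=W^Nh_1$ is non-zero, homogeneous of degree $-1$, smooth on $\mathbb S$, and has spectrum in $\Gamma$. Let $\Psi_0$ be associated with it by Lemma 5.1. Since $\Psi_0\ne0$ has compact support, there is a monomial $f_0$ with
$$\int\Psi_0\,\partial_k^rf_0\ne0.\tag{5.7}$$

*Step 2: two classes of neurons.* Some subinterval of $(1/2,1)$ of length $1/(4p)$ contains none of the distances of the $H_{\theta_j}$ from the origin. Restrict to the ball whose radius is its right endpoint, and rescale this ball to $B$.

The monomial $f_0$ changes by a factor bounded above and below. The induced map of $\mathbb S$ is uniformly bi-Lipschitz and does not increase $|\theta_{jk}|$. The hypothesis therefore persists with $CD$ in place of $D$.

Neurons whose hyperplanes miss the interior of $B$ are polynomials of degree less than $r$ there. They are orthogonal to every $\partial_k^r\Psi$ from Lemma 5.1, so we discard them. All other hyperplanes have distance at most $1-1/(4p)$ from the origin.

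Call a remaining index *regular* if $|W(\theta_j)|\ge\eta$, and *marginal* otherwise. A regular index has $|\theta_{jk}|\ge\eta$, and its hyperplane has distance at most $1-\eta/2$ from the origin.

*Step 3: regular indices.* Apply Lemma 5.2 to each regular $\theta_j$, with $\kappa=\eta/2$, the given $\lambda$, and $\delta$ defined by
$$(\delta/\lambda)^\gamma=\eta^{k+1}/D.$$
Denote the resulting functions by $\chi_j,d_j$, and put $\Pi=\prod_j(1-\chi_j)$.

For $\zeta\in\mathbb S$ and $a>0$, at most $CD(1+a/\lambda)^k$ regular indices have $\operatorname{dist}(\zeta,\mathbb R\theta_j)\le a$. Since $M>k$,
$$\sum_j\tau(d_j)\le CD\eta^{-k}(\delta/\lambda)^\gamma=C\eta.$$
Put $X=\sum_j\omega(d_j)$. By (5.5), every partial product of $\Pi$ is bounded by $C$. A partial product that omits at most $n_0$ factors is bounded by $Ce^{-cX}$. Leibniz's rule and (5.4) give, for $1\le n\le n_0$,
$$|\nabla^n\Pi|\le Ce^{-cX}(1+X)^n\max_j\big(\kappa(\delta+d_j)\big)^{-n}\le C\max_j\big(\kappa(\delta+d_j)\big)^{-n}.\tag{5.8}$$
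Thus only the nearest neuron enters the bound, whatever the geometry of the clusters.

Square (5.8), replace the maximum by a sum and integrate. For integers $k/2\le n\le n_0$ this yields
$$\|\Pi\|_{H^n(\mathbb S)}^2\le C\eta^{-4n_0}p\,\delta^{k-2n}\log p.$$
Both $\lfloor m_0\rfloor$ and $n_0$ lie in this range. By interpolation,
$$\|\Pi\|^2_{H^{m_0}(\mathbb S)}\le C\eta^{-4n_0}p\,\delta^{1-2r}\log p.\tag{5.9}$$

Next, (5.4) and $\gamma<k<M$ give $\|\chi_j\|_{L^1}\le C\eta^{-k}\lambda^k(\delta/\lambda)^\gamma$. There are at most $CD\lambda^{-k}$ regular indices. Telescoping the product shows that
$$\|\Pi-1\|_{L^1(\mathbb S)}\le C\sum_j\|\chi_j\|_{L^1(\mathbb S)}\le C\eta.\tag{5.10}$$

*Step 4: marginal indices.* Apply Lemma 5.2 with $\kappa'=1/(4p)$, $\lambda'=1/2$ and $\delta'=p^{-6n_0-6}$. Let $\Pi'$ be the corresponding product. The sum of the terms $\tau$ is at most $p(2\delta')^{\gamma}\le1$. Hence (5.8) applies again and gives $\|\Pi'\|_{C^{n_0}}\le C(p/\delta')^{n_0}$.

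Where $|W|\le2\eta$, the derivatives of $h_0$ up to order $n_0$ are $O(\eta^{N-n_0})$. Fix $N$ so large that $\eta^{N-n_0}(p/\delta')^{n_0}\to0$.

Where $|W|\ge2\eta$, each marginal index has $\operatorname{dist}(\zeta,\mathbb R\theta_j)\ge c\eta$, and so $d_j\ge p^{-2}$ for large $p$. By (5.4), the derivatives of $\chi_j$ up to order $n_0$ are then at most $Cp^{3n_0}(\delta'p^2)^{1/2}=Cp^{-2}$. Those of $\Pi'-1$ are therefore $O(1/p)$. Together, the two regions give
$$\|h_0\Pi'-h_0\|_{C^{n_0}(\mathbb S)}\to0.\tag{5.11}$$

*Step 5: the test function.* The function $h=h_0\Pi'\Pi$ satisfies the assumptions of Lemma 5.1 and vanishes at $\pm\theta_j$ for all remaining $j$. Let $\Psi$ be associated with it. Then $\partial_k^r\Psi$ is orthogonal to every neuron.

By (5.10) and (5.11), $\|h-h_0\|_{L^1}\to0$. Hence (5.7) and Lemma 5.1 (b) give $|\int f_0\,\partial_k^r\Psi|\ge c$ for large $p$. By the Cauchy–Schwarz inequality, Lemma 5.1 (a), (5.9) and (5.11), the distance of $f_0$ from the span of the neurons is at least
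$$\frac c{\|\Psi\|_{H^r}}\ge c\,\eta^{2n_0}(p\log p)^{-1/2}\delta^{r-1/2}.$$
Finally, $1/\gamma\le1+2\varepsilon\le2$ and $D\le p$ imply $\delta\ge(\lambda/D)\,p^{-(2k+4)\varepsilon}$. ∎

### 5.3 Proof of Theorem 4.2

It suffices to prove the bound with probability $1-o(1)$ and with $A'\varepsilon$ in place of $\varepsilon$, where $A'$ depends only on $k$ and $r$. For $q\le p^\varepsilon$ this follows from Theorem 4.1 (ii). Assume therefore that $q>p^\varepsilon$, and put $\bar q=\min(p,q)$ and $\lambda=\bar q^{-1/k}$.

*Step 1: a subspace on which the weights are spread out.* Let $\hat w_j=w_j/|w_j|$, with $\hat w_j=0$ if $w_j=0$. For a subspace $E\subset\mathbb R^q$, with orthogonal projection $P_E$, put
$$v_j=P_E\hat w_j,\qquad \Lambda(E)=\sum_j\mathbb E\log(|v_j|^2+p^{-6}),\qquad \Sigma_E=\sum_j\mathbb E\frac{v_jv_j^\top}{|v_j|^2+p^{-6}}.$$
Since $-\log(1-x)\ge x$, removing a unit direction $u$ from $E$ lowers $\Lambda$ by at least $u^\top\Sigma_Eu$. The values of $\Lambda$ lie in an interval of length $7p\log p$.

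Start from $\mathbb R^q$ and remove a top eigenvector $\lfloor q/2\rfloor$ times in succession. At some stage we meet a non-random subspace $E$ with
$$\dim E\ge q/2,\qquad \|\Sigma_E\|\le Cp\log p/q.\tag{5.12}$$
Fix this $E$.

*Step 2: a random sensor map.* Let $G_0,\dots,G_k$ be independent standard Gaussian vectors in $\mathbb R^q$, independent of the neurons. Put
$$a=\frac{G_0}{2\sqrt q},\qquad Z=\frac{(G_1,\dots,G_{k-1},P_EG_k)}{2\sqrt q}.$$
With probability $1-o(1)$, we have $|a|\le1$ and all singular values of $Z$ lie in $[1/4,1]$.

On the input $a+Zx$, neuron $j$ is a multiple of $g(l_{\zeta_j}(x))$, where
$$\zeta_j=\Big(\hat w_j^\top G_1,\dots,\hat w_j^\top G_{k-1},\ v_j^\top G_k,\ \hat w_j^\top G_0+2\sqrt q\,b_j/|w_j|\Big).$$
If $w_j=0$, put $\zeta_j=(0,\dots,0,1)$. Let $\theta_j=\zeta_j/|\zeta_j|$, and call $j$ *visible* if $|\theta_{jk}|\ge p^{-\varepsilon}$.

If $w_j\ne0$, the first coordinate of $\zeta_j$ is standard normal given the neurons. So, with probability $1-o(1)$,
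$$|\zeta_j|\ge p^{-2}\quad\text{and}\quad|\zeta_{jk}|\le|v_j|\log p\qquad\text{for all }j.\tag{5.13}$$
Put $\lambda_1=2\lambda p^\varepsilon\log p$. Under (5.13), if $j$ is visible and $|\theta_i-\theta_j|\le2\lambda$, then for large $p$ the event
$$\mathcal A_{ij}=\big\{|v_j|\ge p^{-3},\ \operatorname{dist}(\zeta_j,\mathbb R\zeta_i)\le\lambda_1|v_j|\big\}$$
occurs.

*Step 3: counting close neurons.* Fix $K=\lceil2/\varepsilon\rceil$. Let $I$ be a set of at most $K$ indices, let $i\in I$, and let $\mathcal G_I$ be generated by $(w_l,b_l,\zeta_l)_{l\in I}$. We claim that, for large $p$,
$$\sum_{j\notin I}\mathbb P(\mathcal A_{ij}\mid\mathcal G_I)\le8K\|\Sigma_E\|+Cp\lambda_1^k\le D_1:=p^{1+(k+1)\varepsilon}/\bar q.\tag{5.14}$$
Let $P_I$ be the projection onto the span of $(v_l)_{l\in I}$. We split $\mathcal A_{ij}$ according to the size of $P_Iv_j$.

If $|v_j|\ge p^{-3}$ and $|P_Iv_j|\ge|v_j|/2$, then $|P_Iv_j|^2/(|v_j|^2+p^{-6})\ge1/8$. Because the scheme is independent, $w_j$ is independent of $\mathcal G_I$ for $j\notin I$. By Markov's inequality, the conditional probabilities of these events sum to at most $8\operatorname{tr}(P_I\Sigma_E)\le8K\|\Sigma_E\|$.

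If $|P_Iv_j|<|v_j|/2$, condition on all neurons, and let $u\in E$ be the unit vector along $v_j-P_Iv_j$. Then $u^\top\hat w_l=u^\top v_l=0$ for $l\in I$, while $u^\top\hat w_j=u^\top v_j\ge|v_j|/2$. Condition further on the components of $G_0,\dots,G_k$ orthogonal to $u$. This determines $\zeta_l$ for $l\in I$, and leaves $\zeta_j$ Gaussian with covariance $(u^\top v_j)^2I_{k+1}$. The probability that $\zeta_j$ lies within $\lambda_1|v_j|$ of a given line is at most $C\lambda_1^k$. Together with (5.12), this proves (5.14).

Count the tuples $(i,j_1,\dots,j_K)$ of distinct indices for which all the events $\mathcal A_{ij_l}$ occur. By successive conditioning in (5.14), their expected number is at most $pD_1^K$.

Suppose that (5.13) holds and that some ball of radius $\lambda$ contains more than $p^\varepsilon D_1+K$ visible points. Then there are at least $(p^\varepsilon D_1)^K$ such tuples, which has probability at most $p^{1-K\varepsilon}\le1/p$.

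With probability $1-o(1)$, Proposition 5.1 therefore applies with $D=\min(p,\,p^{1+(k+3)\varepsilon}/\bar q)$. It gives
$$\inf_\beta\|f_0-F_\beta(a+Z\,\cdot)\|_{L^2(B)}\ge p^{-1/2-A'\varepsilon}\Big(\frac{\bar q^{\,1-1/k}}p\Big)^{r-1/2}=p^{-r-A'\varepsilon}\,\bar q^{\,\alpha}.\tag{5.15}$$

*Step 4: fixing the sensor map.* All bounds above are uniform in the scheme. By Fubini's theorem we can fix $(a,Z)$, with $|a|\le1$ and singular values in $[1/4,1]$, so that (5.15) holds with probability $1-o(1)$ over the neurons.

Write $Z=UZ_0$, where $U^\top U=I_k$ and $Z_0$ is a $k\times k$ matrix. Put $S(s)=a+Us$ and $f=c\,f_0\circ Z_0^{-1}$, which lies in $\mathcal F$ for a suitable constant $c$. Since $Z_0B\subset B$ and $|\det Z_0|\ge4^{-k}$, a change of variables shows that $\Delta_2(S,f)$ is at least a constant times the left side of (5.15). ∎

### 5.4 Proof of Theorem 4.3

(i) We use [9, Th. 2.2]. It states that if $\theta_1,\dots,\theta_p\in\mathbb S$ have covering radius $h$, then each $f\in H^{m_0}(B)$ lies within $L^2$-distance $Ch^{m_0}\|f\|_{H^{m_0}}$ of the span of the $g\circ l_{\theta_j}$.

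For a rigid map, the vectors $(U^\top w_j,\,a^\top w_j+b_j)$ are i.i.d. centered Gaussian, with covariance eigenvalues in $[c,C]$. Their directions have a density bounded below. A net argument gives $\mathbb P(h>x)\le Cx^{-k}e^{-cpx^k}$, and hence $\mathbb Eh^{2m_0}\le C(\log p/p)^{2m_0/k}$. It remains to note that $m_0/k=r-\alpha$.

(ii) We replace the shared randomness by a short fixed list, following the idea of Newman [12]. For a fixed $S\in\mathcal S_0$, a Gaussian matrix is good and has norm at most $C\sqrt q$ with probability at least $1/4$. The pairs $(a,U)$ have a $c/\sqrt q$-net with at most $\exp(Cq\log q)$ elements. By a union bound, some list of $N\le Cq\log q$ matrices contains such a matrix for every net point.

If $c$ is small, the list contains, for every $S\in\mathcal S_0$, a matrix satisfying (5.1) with $2R$ in place of $R$. Give each matrix a group with budget $cp/N$ and apply (5.3). ∎

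### 5.5 Proof of Theorem 4.4

(i) Put $K=I-\mathbb EP_V$, so that $\langle f,Kf\rangle=\mathbb E\operatorname{dist}(f,V)^2$. Let $\mathcal H_0,\mathcal H_1,\mathcal H_2$ be the spectral subspaces of $K$ for $\{0\}$, $(0,1/2)$ and $[1/2,1]$. Since $\operatorname{tr}\mathbb EP_V\le p$, the first two have total dimension at most $2p$. Also $\mathcal H_0\subset V$ almost surely.

Let $V_1,\dots,V_N$ be independent copies of $V$, where $N=\lceil16\log(4p)\rceil$, and let $V_*=V_1+\dots+V_N$. Define positive operators on $\mathcal H_1$ by
$$\langle u,X_iu\rangle=\operatorname{dist}(K^{-1/2}u,V_i)^2,\qquad i\in\{1,\dots,N,*\}.$$
For $i\le N$ we have $\mathbb EX_i=I$ and $X_*\preceq X_i$. The operators $Y_i=(I+X_i)^{-1}$ lie between $0$ and $I$. The inequality $(1+x)^{-1}\ge(3-x)/4$ gives $\mathbb EY_i\succeq I/2$.

The matrix Chernoff bound [18, Th. 1.1] says the following for independent $n\times n$ matrices between $0$ and $I$. If $\nu=\lambda_{\min}(\sum\mathbb EY_i)$, then $\mathbb P(\lambda_{\min}(\sum Y_i)\le\nu/2)\le ne^{-\nu/8}$. Since inversion reverses the operator order, with probability at least $1/2$ we have
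$$(I+X_*)^{-1}\succeq\frac1N\sum_{i=1}^NY_i\succeq\frac14I.$$
Fix such a realization with $\mathcal H_0\subset V_*$. Then $X_*\preceq3I$. For $f=f_0+f_1+f_2$ with $f_i\in\mathcal H_i$,
$$\operatorname{dist}(f,V_*)\le\sqrt{3\langle f_1,Kf_1\rangle}+\sqrt{2\langle f_2,Kf_2\rangle}\le\sqrt{5\langle f,Kf\rangle}.$$
Let $\mu$ be uniform on the $Np$ parameters that generate $V_*$. A sample of size $\lceil Np\log(Np^2)\rceil$ contains all of them with probability at least $1-1/p$.

(ii) We combine the standard integrality gap for set cover, see [19], with a coupon collector problem. Fix a prime $\ell\ge1/\varepsilon$. Let $n=\ell^{\,d}\ge16$ and $p=n^2+n$.

Take orthonormal vectors $f_x$, for $x\in\mathbb F_\ell^d\setminus\{0\}$, and $h_{ui}$, for $u\in\mathbb F_\ell^d$ and $i\le n^2$. The targets are the $f_x$. Let $J$ be a real $n\times n^2$ Vandermonde matrix with distinct nodes and with rows indexed by $\mathbb F_\ell^d$. Any $n$ of its columns are linearly independent. For a large number $M$, group $u$ consists of the features
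$$h_{ui}\quad(i\le n^2),\qquad\qquad f_x+M\sum_iJ_{xi}h_{ui}\quad(u\cdot x\ne0).$$
Call the $h_{ui}$ its *keys*. The group has at most $p$ features and spans $f_x$ whenever $u\cdot x\ne0$. Choosing one group uniformly at random therefore gives $\mathbb E\operatorname{dist}(f_x,V)^2\le1/\ell$.

Now draw $p'<\frac d2n^2\log n$ features independently from any law $\mu$. This threshold has order $p\log^2p$. Let $\mu_u$ be the total mass of the keys of group $u$. Call $u$ *heavy* if $p'\mu_u\ge\frac12n^2\log n$, and *light* otherwise. There are fewer than $d$ heavy groups. So some $x\ne0$ satisfies $u\cdot x=0$ for all heavy $u$.

For light $u$, let $N_u$ be the number of keys that are not drawn. By convexity,
$$\mathbb EN_u\ge n^2(1-\mu_u/n^2)^{p'}\ge n^{3/2}/2.$$
The events that different keys are missed are negatively correlated, so $\operatorname{Var}N_u\le\mathbb EN_u$. By Chebyshev's inequality and a union bound, with probability at least $1-8n^{-1/2}$ every light group misses at least $n$ keys.

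On this event, choose for each light $u$ a vector $\psi_u$ in the span of $n$ missed keys with
$$\Big\langle\psi_u,\sum_iJ_{x'i}h_{ui}\Big\rangle=\mathbf 1(x'=x)\qquad\text{for all }x'.$$
The norms of these vectors are bounded in terms of $J$ alone. The vector $\psi=f_x-M^{-1}\sum_{u\text{ light}}\psi_u$ is orthogonal to every drawn feature, and $\langle\psi,f_x\rangle=1$. For $M$ large in terms of $J$ we have $\|\psi\|^2\le2$. Hence $f_x$ has squared distance at least $1/2$ from the span of the drawn features. ∎
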